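# On the covariances of integer-valued random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrary to a recent claim, a positive semidefinite kernel need not be the covariance of a random field valued in $\mathbb Z$. We identify the missing condition on an arbitrary index set, for kernels that generate a separable Hilbert space. It implies that two such kernels that dominate each other up to constants are either both compatible with $\mathbb Z$ or both incompatible.

We then obtain an explicit criterion for stationary covariances on the line with a unimodal spectral density. It extends to $\mathbb R^d$, $d\ge2$, when the density is comparable to a non-increasing radial function $f$ such that $r^\beta f(r)$ is non-increasing on $[1,\infty)$ for some $\beta>d-1$. A nonzero covariance of this kind is compatible with $\mathbb Z$ if, and only if, it has a non-constant nested structure whose semivariogram satisfies the triangle inequality. Equivalently, an explicit functional of its dyadic spectral masses is positive. The field can then be chosen stationary and mixing. We also show that an arbitrarily small exponential component makes any continuous stationary covariance compatible with $\mathbb Z$, whereas some covariances rougher than every power model are incompatible.

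## 1 Introduction

This article is concerned with the second-order structure of random fields that take integer values, such as counts, differences of counts and heights of discrete surfaces. Given a set $\mathbb X$ and a mapping $\rho:\mathbb X\times\mathbb X\to\mathbb R$, we ask whether there is a random field $Z$ with codomain $\mathbb Z$ such that
$$\rho(x,y)=\mathbb E(Z(x)Z(y)),\qquad x,y\in\mathbb X .$$

Emery and Lantuéjoul (2026) approach this question for general closed codomains through *gap inequalities*, which extend the conditions of McMillan (1955) for binary fields. For $\mathbb Z$, they conclude that symmetry and positive semidefiniteness are sufficient. Two elementary examples show that this conclusion is incorrect.

- The matrix $\begin{pmatrix}1&\sqrt2\\ \sqrt2&2\end{pmatrix}$ forces $Z(x_2)=\sqrt2\,Z(x_1)$, hence $Z=0$. The convex hull of $\{\boldsymbol z^\top\boldsymbol z:\boldsymbol z\in\mathbb Z^n\}$, which their proof takes to be closed, is not closed.
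- The Gaussian model $e^{-(x-y)^2}$ is compatible with $\mathbb Z$ on every finite subset of the line (Corollary 1 below), but not on the whole line. Indeed, $\mathbb E|Z(x+h)-Z(x)|\le\mathbb E(Z(x+h)-Z(x))^2=O(h^2)$, so the triangle inequality makes $Z$ constant. This is the argument that Matheron (1989) used for indicators.

Thus even a full solution on finite sets leaves the problem open, and the results known to us are partial. Dilution random functions realize geometric covariograms (Chilès and Delfiner, 2012). Completely monotone models are, up to a factor, indicator covariances (Emery et al., 2026). Parametric integer-valued fields exist on lattices (Silbernagel and Weiß, 2026), and the moment problem for one integer variable is studied by Infusino and Onnis (2026). As for obstructions, integer-valued functions in the Sobolev space $H^{1/2}$ are constant (Bourgain et al., 2000), and a stationary integer sequence whose spectrum omits an arc is periodic (see Borichev et al., 2017). The need to supplement positivity by regularity conditions is familiar for point processes and random sets (Kuna et al., 2011; Lachièze-Rey and Molchanov, 2015).

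We give a necessary and sufficient condition for all separable kernels (Theorem 1). Our main result is an explicit condition for stationary covariances whose spectral density satisfies a monotonicity assumption (Theorem 2). Within that class, Matheron's triangle inequality is the only obstruction. It has to hold for just one non-constant nested structure, however small its variance, and the rest of the model is unconstrained.

Section 2 introduces the required notions. Section 3 treats arbitrary index sets and Section 4 treats Euclidean spaces. Section 5 concludes. Examples are collected in Appendix A and proofs in Appendix B.

## 2 Background material

Notation: vectors of $\mathbb R^n$ are rows, and $\langle\boldsymbol A,\boldsymbol B\rangle=\operatorname{tr}(\boldsymbol A\boldsymbol B^\top)$. We write $\rho\preceq\rho'$ if $\rho'-\rho$ is positive semidefinite, and $\widehat F(\xi)=\int F(x)e^{-\mathrm i\xi\cdot x}\mathrm dx$. The letters $c$ and $C$ denote positive constants that may change from line to line.

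### 2.1 Definitions

**Definition 1** (Integer covariance). A mapping $\rho$ is an *integer covariance* if it is the non-centered covariance of a square integrable random field valued in $\mathbb Z$.

**Definition 2** (Variance space). Let $\rho$ be symmetric and positive semidefinite. For a finitely supported $\lambda:\mathbb X\to\mathbb R$, put $\|\lambda\|^2=\sum_{x,y}\lambda(x)\lambda(y)\rho(x,y)$. The *variance space* $H_\rho$ is the Hilbert space obtained by factoring out the null vectors and completing.

This space is separable if $\mathbb X$ is countable, or if $\rho$ is continuous on a separable metric space.

**Definition 3** (Gap seminorm). For $\rho$ and $\lambda$ as above, put
$$p_\rho(\lambda)=\inf\big\{\langle\boldsymbol\Lambda,\boldsymbol R\rangle:\ |\boldsymbol z\boldsymbol\lambda^\top|\le\boldsymbol z\boldsymbol\Lambda\boldsymbol z^\top\text{ for all }\boldsymbol z\in\mathbb Z^n\big\}.$$
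The infimum is over finite sets $\{x_1,\dots,x_n\}$ containing the support of $\lambda$ and over symmetric matrices $\boldsymbol\Lambda$, with $\boldsymbol\lambda=[\lambda(x_k)]$ and $\boldsymbol R=[\rho(x_k,x_\ell)]$.

Every admissible $\boldsymbol\Lambda$ is positive semidefinite, and $\operatorname{diag}(|\lambda(x_k)|)$ is admissible. Admissible pairs can be added and scaled, so $p_\rho$ is a finite seminorm.

**Definition 4** (Nested structure). Let $\rho(h)=\int e^{\mathrm i\xi\cdot h}\mu(\mathrm d\xi)$ be a continuous stationary covariance on $\mathbb R^d$. A *nested structure* of $\rho$ is a real stationary covariance $\rho_0$ whose spectral measure is at most $\mu$. Its semivariogram $g_0=\rho_0(0)-\rho_0$ *satisfies the triangle inequality* if $g_0(h+h')\le g_0(h)+g_0(h')$ for all $h,h'$.

**Definition 5** (Reserve). The *reserve* of a summable non-negative sequence $(a_j)_{j\ge0}$ is
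$$\kappa=\inf_J\ \sum_{j\notin J}2^{\#\{i\in J:\ i<j\}}\,a_j,\tag{1}$$
where $J$ ranges over the finite subsets of $\{0,1,2,\dots\}$. A *profile* is a bounded non-increasing function $f:[0,\infty)\to[0,\infty)$ with $\int r^{d-1}f(r)\mathrm dr<\infty$. Its reserve $\kappa(f)$ is that of $a_j=2^{jd}f(2^j)$.

In words, one may delete finitely many octaves from the spectrum, and each deletion doubles the mass of all higher octaves. The reserve is the infimum of the total mass that remains.

**Definition 6** (Regular spectrum). A spectral measure on $\mathbb R^d$ is *regular with profile $f$* if:

1. it has a density, which is at least $cf(|\xi|)$ everywhere and at most $Cf(|\xi|)$ for $|\xi|\ge1$;
2. when $d\ge2$, $r^\beta f(r)$ is non-increasing on $[1,\infty)$ for some $\beta>d-1$.

On the line, every even density that is non-increasing on $(0,\infty)$ is regular. This covers the restriction to a line of every continuous isotropic covariance of $\mathbb R^3$ that vanishes at infinity, since such a restriction is a mixture of the functions $\sin(th)/(th)$, $t>0$.

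### 2.2 Properties

**Lemma 1.** *If $\rho_1,\rho_2,\dots$ are integer covariances, $t_j>0$, and $\sum_jt_j\rho_j(x,x)<\infty$ for all $x$, then $\sum_jt_j\rho_j$ is an integer covariance. The centered covariances of integer-valued fields form the same class as the non-centered ones.*

**Lemma 2.** *Let $\kappa_j$ be the reserve of $(a_j,a_{j+1},\dots)$. Then*
$$\kappa_j=\min(2\kappa_{j+1},\ \kappa_{j+1}+a_j),\qquad \kappa_j\le\sum_{l\ge j}a_l .\tag{2}$$
*Moreover, $\kappa(f)>0$ if $f(r)\ge cr^{-d-1}$ for $r\ge1$, and $\kappa(f)=0$ if $r^{d+1}f(r)\to0$.*

## 3 Characterization on an arbitrary index set

**Theorem 1.** *Let $\rho:\mathbb X\times\mathbb X\to\mathbb R$ be symmetric and positive semidefinite, with $H_\rho$ separable. Then $\rho$ is an integer covariance if, and only if, for all sequences of finitely supported $\lambda_n$,*
$$\lambda_n\to v\text{ in }H_\rho\quad\text{and}\quad p_\rho(\lambda_n)\to0\qquad\Longrightarrow\qquad v=0 .\tag{3}$$

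Condition (3) is not a practical test. Its value is that it ignores constant factors, although the conclusion is an exact realization of $\rho$.

**Corollary 1.** *Let $\rho$ be an integer covariance, and let $\rho'$ be symmetric with $\rho\preceq C\rho'$ and $H_{\rho'}$ separable. Then $\rho'$ is an integer covariance in each of the following cases:*

1. *$\rho'\preceq C\rho$;*
2. *both are continuous and stationary on $\mathbb R^d$ or $\mathbb Z^d$, and their spectral measures have the same null sets.*

*In particular, a positive semidefinite matrix is an integer covariance if, and only if, its range is spanned by integer vectors.*

**Remark 1.** Fix $o\in\mathbb X$. A symmetric mapping $g$ that vanishes on the diagonal is the semivariogram of an integer-valued field with no drift if, and only if, $g(x,o)+g(y,o)-g(x,y)$ is an integer covariance. Hence Theorem 1 also applies to semivariograms.

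## 4 Characterization in Euclidean spaces

### 4.1 Stationary covariances

**Theorem 2.** *Let $\rho\ne0$ be a stationary covariance on $\mathbb R^d$ whose spectral measure is regular with profile $f$. The following conditions are equivalent:*

1. *$\rho$ is an integer covariance.*
2. *$\rho$ is the covariance of a strictly stationary, mixing, zero-mean random field valued in $\mathbb Z$.*
3. *Some nested structure of $\rho$ is a positive multiple of $h\mapsto\mathbb E\operatorname{vol}(A\cap(A+h))$, where $A$ is a random measurable set of finite positive mean volume.*
4. *Some non-constant nested structure of $\rho$ has a semivariogram that satisfies the triangle inequality.*
5. *$\kappa(f)>0$.*

The field in condition 1 is not assumed to be strictly stationary. Without regularity, we still have one sufficient and one necessary condition.

**Theorem 3.** *Let $\rho$ be a continuous stationary covariance on $\mathbb R^d$ with spectral measure $\mu$.*

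1. *If $\mu\ge f(|\xi|)\mathrm d\xi$ for a profile with $\kappa(f)>0$, then $\rho$ is the covariance of a strictly stationary zero-mean field valued in $\mathbb Z$. The field can be chosen mixing if $\mu$ has a density.*
2. *If $\rho$ is a non-constant integer covariance, then $\liminf_{r\to\infty}r\,\mu(|\xi|>r)>0$.*

### 4.2 The three ingredients

The first proposition turns a positive reserve into a random set. The second fills in the rest of the spectrum exactly. The third is the obstruction.

**Proposition 1.** *If $f$ is a profile with $\kappa(f)>0$, there is a random measurable subset of $\mathbb R^d$, of finite positive mean volume, whose indicator $F$ satisfies $0<\mathbb E|\widehat F(\xi)|^2\le Cf(|\xi|)$ for every $\xi$.*

**Proposition 2.** *Let $F$ be as in Proposition 1, and let $\mu$ be a finite symmetric measure with $\mu\ge c\,\mathbb E|\widehat F|^2\mathrm d\xi$. Then $\mu$ is the spectral measure of a strictly stationary zero-mean field valued in $\mathbb Z$, which can be chosen mixing if $\mu$ has a density.*

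**Proposition 3.** *Let $\rho$ be a continuous stationary covariance on $\mathbb R$ with spectral measure $\mu$. Suppose that $\mu(2^j<|\xi|\le2^{j+1})\le a_j$ for $j\ge0$, where $(a_j)$ is summable, $a_{j+1}\le2a_j$, and the reserve of $(a_j)$ is zero. Then:*

1. *$\rho$ is an integer covariance only if it is constant;*
2. *every nested structure whose semivariogram satisfies the triangle inequality is constant.*

*The first conclusion also holds under the sole assumption that $\liminf_{r\to\infty}r\,\mu(|\xi|>r)=0$.*

**Remark 2.** The recursion (2) reflects the mechanism behind these results. Smooth an integer-valued field at scale $2^{-j}$ and measure its mean square distance to $\mathbb Z$. Roughly speaking, resolving one more octave can lower this quantity by at most the variance in that octave, and by at most one half.

The proof of Proposition 1 pushes a $[0,1]$-valued function towards an indicator while controlling its spectrum. That general idea appears in Nazarov and Olevskii (2018). Proposition 2 combines two standard models, dilution functions and Cox processes.

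## 5 Concluding remarks

For separable kernels, compatibility with $\mathbb Z$ depends only on the variance norm up to equivalence. For stationary models with a regular spectrum, it is decided by the number (1), and it then comes with a mixing realization.

Three limitations should be kept in mind. We have no explicit criterion for arbitrary spectral measures. In dimension $d\ge2$, our proof of necessity uses the second condition of Definition 6, although sufficiency does not. Finally, the fields we construct are unbounded and take both signs. The necessary conditions apply to counts and indicators, but the sufficient conditions are proved only for the codomain $\mathbb Z$.

## Appendix A: A look at particular models

**Example 1** (Power decay). A spectral density comparable to $(1+|\xi|)^{-d-\alpha}$, $\alpha>0$, gives an integer covariance if, and only if, $\alpha\le1$. This follows from Theorem 2 and Lemma 2. For the Matérn family, it recovers the threshold $\nu\le1/2$ familiar from indicators.

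On the line, it also covers the hole effect model $e^{-a|h|}\cos(bh)$ for every $a>0$. When $b>a$, the semivariogram of this model is strictly convex for small $h>0$, so no multiple of it is an indicator semivariogram.

**Example 2** (Small perturbations). For every continuous stationary covariance $\rho$ on $\mathbb R^d$ and every $\varepsilon>0$, the model $\rho(h)+\varepsilon e^{-|h|}$ is an integer covariance, by Theorem 3.

**Example 3** (Grids). On $\mathbb Z^d$, every spectral density that is bounded away from zero gives an integer covariance: apply Corollary 1 to independent random signs. The Gaussian model is therefore compatible with $\mathbb Z$ on every regular grid, however fine.

**Example 4** (Roughness is not sufficient). Let $d=1$, $b_k=\exp(-2^k)$, $n_0=-1$ and $n_k=\lceil1/b_{k+1}\rceil$ for $k\ge1$. Take the spectral density $f(|\xi|)$, where $f(r)=b_k2^{-n_k}$ for the least $k\ge1$ such that $r\le2^{n_k}$.

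The semivariogram satisfies $g(h)\ge b_k$ whenever $2^{n_k}|h|\ge2$. Taking the least such $k$ gives
$$g(h)\ge 1/\log_2(2/|h|)\qquad\text{for small }h\neq0 .$$
The model is thus rougher than every power model.

Nevertheless, it is not an integer covariance. For $n_{k-1}<j\le n_k$ we have $a_j=b_k2^{j-n_k}$. Put $y_k=\kappa_{n_{k-1}+1}$. Deleting the last $s$ indices of this block, or all of them if there are fewer, gives
$$y_k\le2^{1-s}b_k+2^sy_{k+1},\qquad s=0,1,\dots$$
Since $y_{k+1}\le2\sum_{l>k}b_l\le b_k$, optimizing in $s$ yields $y_k\le4\sqrt{b_ky_{k+1}}$. Hence $\kappa(f)=y_1\le16\prod_{k\le K}b_k^{2^{-k}}=16e^{-K}$ for every $K$, and $\kappa(f)=0$.

## Appendix B: Proofs

### Proof of Lemma 1

Let $Z_j$ realize $\rho_j$, and choose positive integers $n_j$ with $\sum t_j/n_j^2\le1$. Take the field equal to $n_jZ_j$ with probability $t_j/n_j^2$, and to $0$ otherwise. Its non-centered covariance is $\sum t_j\rho_j$.

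An independent random sign centers a field without changing its non-centered covariance. Conversely, the non-centered covariance of the difference of two independent copies is twice the centered covariance of one copy. ∎

### Proof of Lemma 2

The recursion follows by distinguishing whether the first index is deleted. The bound follows by deleting nothing. If $a_j\ge c2^{-j}$, the $i$-th undeleted index ($i=0,1,\dots$) contributes at least $c2^{-i}$ to (1). If $2^ja_j\to0$, then $\kappa_0\le2^j\sum_{l\ge j}a_l\to0$. ∎

### Proof of Theorem 1

Write $H=H_\rho$ and $p=p_\rho$, and let $\delta_x$ be the unit mass at $x$.

*Necessity.* Put $Z(\lambda)=\sum_x\lambda(x)Z(x)$. Then $\mathbb E|Z(\lambda)|\le p(\lambda)$ and $\mathbb EZ(\lambda)^2=\|\lambda\|^2$. Under the hypotheses of (3), $Z(\lambda_n)$ tends to $0$ in $L^1$ and to a variable of norm $\|v\|$ in $L^2$. Hence $v=0$.

*Sufficiency.* Choose a countable $\mathbb X_0\subset\mathbb X$ such that every $\delta_x$ is a limit in $H$ of vectors $\delta_y$ with $y\in\mathbb X_0$. Call a bounded operator $A$ on $H$ *realizable* if $\langle A\delta_x,\delta_y\rangle$ is an integer covariance on $\mathbb X_0$. Consider the subspace
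$$D=\{h\in H:\ \text{there is }C\text{ with }|\langle h,\lambda\rangle|\le Cp(\lambda)\text{ for all }\lambda\}.$$

**Step 1: $D$ is dense.** The formula $q(v)=\inf_\lambda(\|v-\lambda\|+p(\lambda))$ defines a seminorm on $H$, with $q\le\|\cdot\|$ and $q(\lambda)\le p(\lambda)$. By (3), $q(v)>0$ for $v\ne0$. The Hahn–Banach theorem gives $h\in H$ with $\langle h,v\rangle=q(v)$ and $|\langle h,\cdot\rangle|\le q$. This $h$ belongs to $D$, so $D^\perp=\{0\}$.

**Step 2: for $h\in D$ and $\varepsilon>0$, some operator $h\otimes h+E$ with $0\preceq E\preceq\varepsilon I$ is realizable.** By Lemma 1, we may scale $h$ so that $|\langle h,\lambda\rangle|\le p(\lambda)$. Fix $x_1,\dots,x_n\in\mathbb X_0$ and put $\boldsymbol h=[\langle h,\delta_{x_k}\rangle]$. Consider the convex cone of pairs
$$\Big(\sum\nu_{\boldsymbol z}\boldsymbol z,\ \sum\nu_{\boldsymbol z}\boldsymbol z^\top\boldsymbol z+\boldsymbol P\Big),$$
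where $\nu\ge0$ on $\mathbb Z^n\smallsetminus\{0\}$, $\sum\nu_{\boldsymbol z}|\boldsymbol z|^2<\infty$, and $\boldsymbol P\succeq0$.

This cone is closed. Along a convergent sequence of pairs, $\sum\nu_{\boldsymbol z}|\boldsymbol z|^2$ is bounded, so a subsequence of the weights converges pointwise. The first moments converge by uniform integrability. By Fatou's lemma, any loss in the second moments is positive semidefinite and can be added to $\boldsymbol P$.

Suppose that $(\boldsymbol h,\boldsymbol R)$ lies outside the cone. Separation gives $\boldsymbol\lambda$ and a symmetric $\boldsymbol\Lambda$ with
$$\boldsymbol z\boldsymbol\lambda^\top+\boldsymbol z\boldsymbol\Lambda\boldsymbol z^\top\ge0\ \text{ on }\mathbb Z^n,\qquad\boldsymbol h\boldsymbol\lambda^\top+\langle\boldsymbol\Lambda,\boldsymbol R\rangle<0 .$$
Applied to $\pm\boldsymbol z$, the first inequality gives $p(\lambda)\le\langle\boldsymbol\Lambda,\boldsymbol R\rangle$, which contradicts the second.

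So there is a finite measure $\nu$ with first moment $\boldsymbol h$ and second moment at most $\boldsymbol R$. For $t>0$, sum the points of a Poisson process with intensity $t\nu$. The result is an integer vector with mean $t\boldsymbol h$ and centered covariance at most $t\boldsymbol R$.

Now let the points exhaust $\mathbb X_0$. Tightness, a diagonal argument and Kolmogorov's theorem give an integer-valued field on $\mathbb X_0$. Its mean is $t\langle h,\delta_x\rangle$ by uniform integrability, and its centered covariance is at most $t\rho$ by Fatou's lemma. Divide its non-centered covariance by $t^2$ and take $t=1/\varepsilon$.

**Step 3: exhaustion.** Let $T$ be a bounded operator with $T\succeq cI$, and let $e\ne0$. The vector $h_0=Te/\sqrt{2\langle Te,e\rangle}$ satisfies $h_0\otimes h_0\preceq T/2$, with equality of the quadratic forms at $e$. Take $h\in D$ close to $h_0$ and $\varepsilon$ small. Step 2 gives a realizable $A\succeq 0$ such that
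$$T-A\succeq T/3,\qquad\langle(T-A)e,e\rangle\le\tfrac23\langle Te,e\rangle .$$
Start from $T=I$ and repeat, using each nonzero $\delta_x$, $x\in\mathbb X_0$, infinitely often as $e$. The remainders $T_j$ are positive and decreasing, and $\langle T_j\delta_x,\delta_x\rangle\to0$. On $\mathbb X_0$, the kernel $\rho$ is therefore a sum of integer covariances. By Lemma 1, it is an integer covariance.

The field extends to $\mathbb X$ by limits in $L^2$, which preserve both the covariance and the integer values. ∎

### Proof of Corollary 1

In both cases, the natural bounded map $H_{\rho'}\to H_\rho$ is injective. In the second case, it is the identity map between the $L^2$ spaces of the spectral measures. Also $p_\rho\le Cp_{\rho'}$, because admissible matrices are positive semidefinite. So (3) passes from $\rho$ to $\rho'$.

The range of the second moment matrix of an integer vector is the span of its support. Conversely, if integer vectors $\boldsymbol z_i$ span the range of $\boldsymbol R$, then $\boldsymbol R$ and $\sum\boldsymbol z_i^\top\boldsymbol z_i$ dominate each other up to constants. ∎

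### Proof of Proposition 1

We work with random functions $L:\mathbb R^d\to[0,1]$ such that $\mathbb E\int L<\infty$. Say that $L$ has *type* $(M,m)$ if
$$\mathbb E\int L(1-L)\le m,\qquad\mathbb E\|L(\cdot+h)-L\|_1\le mM|h|\quad\text{for all }h .$$
This property persists when $M$ or $m$ increases. Put
$$S_L(r)=r^{-d}\int_{r<|\xi|<2r}\mathbb E|\widehat L(\xi)|^2\mathrm d\xi .$$
Fix a Schwartz probability density $\chi$ whose Fourier transform is supported in the unit ball.

**Step 1: rounding and smoothing.** There is $C_0=C_0(d)\ge1$ with the following property. If $L$ has type $(M,m)$ and $R\ge M$, there is $L^+$ of type $(R,C_0mM/R)$ such that $\mathbb E\int L^+=\mathbb E\int L$, $\mathbb E\|L^+-L\|_1\le Cm$, and
$$S_{L^+}(r)\le S_L(r)+Cm\min(M^{-d},Mr^{-d-1})\,\mathbf 1_{r<R}.\tag{4}$$
For $R=\infty$, the type assertion is replaced by the statement that $L^+$ is an indicator.

To prove this, take a uniformly shifted grid of cubes of side $1/M$. Give each cube $Q$ an independent variable $U_Q$, uniform on $[0,1]$. Put $B=\mathbf 1\{U_Q<L\}$ on $Q$, and $N=B-L$.

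Given $L$ and the grid, the restrictions of $N$ to the cubes are independent and centered, and $N(x)$ has variance $L(x)(1-L(x))$. Using Cauchy–Schwarz on each cube, we obtain
$$\mathbb E|\widehat B|^2=\mathbb E|\widehat L|^2+\mathbb E|\widehat N|^2,\qquad\mathbb E|\widehat N|^2\le mM^{-d},\qquad\mathbb E\|N\|_1\le2m .$$

Write $a=L(x)$ and $b=L(x+h)$. The conditional mean of $|B(x+h)-B(x)|$ is $|a-b|$ if the two points share a cube. Otherwise it is $a(1-b)+b(1-a)\le2a(1-a)+|a-b|$. The second case has probability at most $\sqrt d\,M|h|$. Since $N$ is the conditionally centered version of the indicator $B$,
$$\mathbb E\|N(\cdot+h)-N\|_2^2\le\mathbb E\|B(\cdot+h)-B\|_1\le CmM|h| .\tag{5}$$
Apply Plancherel's formula and average over a Gaussian $h$ of scale $1/r$. This gives $\int_{|\xi|>r}\mathbb E|\widehat N|^2\le CmM/r$.

Let $L^+=B*R^d\chi(R\,\cdot)$, or $L^+=B$ if $R=\infty$. The bounds on $\widehat N$ give (4). By (5), $\mathbb E\|L^+-B\|_1\le CmM/R$. The asserted type follows from $L^+(1-L^+)\le|L^+-B|$ and from (5), since convolution contracts $L^1$.

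**Step 2: one round.** Let $a_j=2^{jd}f(2^j)$, so that $a_{j+1}\le2^da_j$. By (2), the numbers $\kappa_j$ are positive and decrease to $0$, the sequence $2^j\kappa_j$ is non-decreasing, and $\kappa_j-\kappa_{j+1}\le a_j$.

Fix an integer $t$ with $2^t\ge4C_0^2$ and put $\eta=2^{-dt-2}$. Call $j$ *poor* if $a_j\le\eta\kappa_j$. A round starts at a poor index $i$, with a function of type $(2^i,\kappa_i)$, and consists of two moves.

*First move.* Let $i'\ge i$ be the least index with $\kappa_{i'+1}\le\kappa_i/2$. Then
$$\sum_{j=i}^{i'}a_j\ge\kappa_i/2,\qquad\sum_{j=i}^{i+t-1}a_j\le2^{dt}\eta\kappa_i=\kappa_i/4 .\tag{6}$$
In particular, $i'\ge i+t$ and $\kappa_{i'}>\kappa_i/2$. Put $c_j=f(2^j)-f(2^{j+1})$ for $i+t\le j<i'$, and $c_{i'}=f(2^{i'})$. Since $f(2^j)=\sum_{l=j}^{i'}c_l$,
$$\Sigma:=\sum_{j=i+t}^{i'}2^{jd}c_j\ge\frac12\sum_{j=i+t}^{i'}a_j\ge\frac{\kappa_i}8 .$$
Independently of the current function, choose $j$ with probability $2^{jd}c_j/\Sigma$. Apply Step 1 with $m=\kappa_i$, $M=2^{j-t}$ and $R=2^j$.

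The result has type $(2^{i'},C_02^{-t}\kappa_i)$, hence type $(2^{i'},\kappa_{i'}/(2C_0))$. By (4), $S_L(r)$ increases by at most
$$C\sum_{j:\,2^j>r}c_j\le Cf(\max(r,2^i))\,\mathbf 1_{r<2^{i'}} .$$

*Second move.* Let $i''$ be the least poor index with $i''\ge i'$. If $i''=i'$, do nothing. Otherwise apply Step 1 with $m=\kappa_{i'}/(2C_0)$, $M=2^{i'}$ and $R=2^{i''-1}$. Since $2^{i'}\kappa_{i'}\le2^{i''}\kappa_{i''}$, the result has type $(2^{i''},\kappa_{i''})$, and the next round can start. If there is no such poor index, use $R=\infty$ and stop.

To bound the increase of $S_L(r)$ for $r<R$, let $j\ge i'$ be the least index with $2^j\ge r$. This index is not poor. By (4), the increase is at most
$$C\kappa_{i'}2^{i'}2^{-j(d+1)}\le C\kappa_j2^{-jd}\le C\eta^{-1}f(2^j).$$

Altogether, the round increases $S_L(r)$ by at most
$$Cf(\max(r,2^i))\,\mathbf 1_{r<2^{i''}} .\tag{7}$$

**Step 3: iteration.** From one round to the next,
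$$f(2^{i''})\le\tfrac12f(2^i),\qquad\kappa_{i''}\le\tfrac34\kappa_i .\tag{8}$$
Indeed, (6) gives $\kappa_i\le4\cdot2^{i'd}f(2^i)$, so $f(2^{i''})\le\eta\kappa_i2^{-i'd}\le4\eta f(2^i)$. Also $\kappa_{i''}\le\kappa_{i''+1}+a_{i''}\le(\frac12+\eta)\kappa_i$.

Start with $L_0=\varepsilon\chi$, where $\varepsilon>0$ is so small that $L_0$ is $[0,1]$-valued and of type $(1,\kappa_0/(2C_0))$. Since $f(1)>0$, we have $S_{L_0}\le Cf$. Perform a second move with $i'=0$, and then successive rounds.

For fixed $r$, at most one round has $2^i\le r<2^{i''}$. Earlier rounds contribute nothing in (7), and later ones contribute a geometric series by (8). Thus $S_L\le Cf$ throughout.

A round changes $L$ by at most $C\kappa_i$ in $L^1(\mathbb P\otimes\mathrm dx)$. By (8), the functions converge in this space, and also in $L^2$ because they are bounded by $1$. The limit $F_0$ is an indicator, with $\mathbb E\int F_0=\varepsilon$ and $S_{F_0}\le Cf$.

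**Step 4: a pointwise bound.** Put $F(x)=F_0(\tau Ox)$. Here $O$ is a uniform orthogonal map, $\tau$ has density $(2d+1)\tau^{2d}$ on $(0,1)$, and $F_0,O,\tau$ are independent. The mean volume remains finite and positive. For $r=|\xi|>0$, a change of variables gives
$$\mathbb E|\widehat F(\xi)|^2=c\,r\int_{|\zeta|>r}|\zeta|^{-d-1}\,\mathbb E|\widehat F_0(\zeta)|^2\mathrm d\zeta\le c\sum_{l\ge0}2^{-l}S_{F_0}(2^lr)\le Cf(r).$$
The integral is positive. Indeed, the indicator of a set of finite positive volume has no continuous version, so its Fourier transform cannot have bounded support. At $\xi=0$, positivity is clear and the upper bound follows from Fatou's lemma. ∎

### Proof of Proposition 2

Let $f_0=(2\pi)^{-d}\mathbb E|\widehat F|^2$, and choose $\alpha>0$ with $\mu\ge\alpha f_0\,\mathrm d\xi$.

**Splitting the spectrum.** View $F$ as a random element of $L^1(\mathbb R^d)$, and take a countable algebra generating the Borel sets of that space. For each $\xi$, the variable $\widehat F(\xi)$ is not almost surely zero. Hence $\mathbb E(\mathbf 1_{\mathcal A}(F)\widehat F(\xi))\ne0$ for some $\mathcal A$ in the algebra.

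We can therefore partition $\mathbb R^d$ into countably many symmetric Borel sets $D_l$, and choose $\mathcal A_l$ in the algebra, so that $G_l=\mathbb E(\mathbf 1_{\mathcal A_l}(F)F)$ satisfies $\inf_{D_l}|\widehat G_l|>0$. Then
$$\mu=\alpha f_0\,\mathrm d\xi+\sum_l|\widehat G_l|^2\sigma_l ,$$
where the $\sigma_l$ are finite symmetric measures. They have densities if $\mu$ does.

**Driving fields.** There are independent, stationary, measurable, zero-mean real fields $\Phi_l$ with spectral measures $\sigma_l$, such that the numbers $\varepsilon_l=\mathbb E|\Phi_l(0)|$ satisfy $\sum\varepsilon_l\le\alpha$. In general, multiply a Gaussian field by an independent variable equal to $n$ with probability $n^{-2}$ and to $0$ otherwise, with $n$ large.

If $\sigma_l$ has a density, we use another construction. Write the density as $(2\pi)^{-d}|\widehat\psi|^2$ with $\psi\in L^2$ real, and put
$$\Phi_l(x)=s^{-1/2}\sum_i\pm\,\psi(x-y_i).$$
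Here $(y_i)$ is a Poisson process of intensity $s$, the signs are independent and symmetric, and the sum converges in $L^2$. For any $\psi_1\in L^1\cap L^2$, we have $\varepsilon_l\le s^{1/2}\|\psi_1\|_1+\|\psi-\psi_1\|_2$. This can be made arbitrarily small.

**Dilution.** Given the driving fields, take independent Poisson processes of pairs $(y,F)$, as follows.

- For each $l$, use the intensity $|\Phi_l(y)|\mathbf 1_{\mathcal A_l}(F)\,\mathrm dy\,\mathbb P(\mathrm dF)$, and give each pair the sign of $\Phi_l(y)$.
- In addition, use the intensity $(\alpha-\sum_l\varepsilon_l\mathbf 1_{\mathcal A_l}(F))\,\mathrm dy\,\mathbb P(\mathrm dF)$, with independent symmetric signs.

Let $Z(x)$ be the signed sum of $F(x-y)$ over all pairs. The expected number of nonzero terms is $\alpha\,\mathbb E\int F<\infty$. So $Z$ is integer-valued, stationary and centered.

Its conditional mean is $\sum_l\Phi_l*G_l$, which has spectral measure $\sum_l|\widehat G_l|^2\sigma_l$. The expected intensities add up to $\alpha\,\mathrm dy\,\mathbb P(\mathrm dF)$. By Campbell's formula, the expected conditional covariance therefore has spectral density $\alpha f_0$. Hence $Z$ has spectral measure $\mu$.

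Suppose that $\mu$ has a density. Generate the conditional Poisson processes by thinning homogeneous ones that carry an extra mark in $(0,\infty)$. Then $Z$ is a translation-equivariant function of a single stationary marked Poisson process, so it is mixing. ∎

### A lemma on level crossings

Let $\Delta(t)=\operatorname{dist}(t,\mathbb Z)$ and $\omega(x)=1/(1+x^2)$. We also write $\omega$ for the measure $\omega(x)\mathrm dx$. A *crossing* of a real function $L$ is a point where $L\in\mathbb Z+\frac12$. The next lemma bounds the crossings of a band-limited function, with a constant that does not depend on its amplitude.

**Lemma 3.** *Let $v\ge1$, and let $L$ be entire, real on $\mathbb R$, and of exponential type at most $v$. Let $\mathcal S$ be the set of real points within $1/(4v)$ of a crossing. Then, with an absolute constant $C$,*
$$\omega(\mathcal S)\le C\int\big(\Delta(L)^2+v^{-3}L'^2\big)\,\mathrm d\omega .$$

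*Proof.* Assume that the right-hand side is finite. Put $G=L'/v$, $V=\log^+|G|$ and $\mathcal E=\{x\in\mathbb R:|G(x)|>1\}$. The function $V$ is subharmonic, and $V\le G^2$ on $\mathbb R$.

We use a classical inequality (Koosis, 1988, Section III.E). If $G$ has exponential type at most $v$ and $\int\log^+|G|\,\mathrm d\omega<\infty$, then
$$V(x+\mathrm iy)\le v|y|+P_{|y|}V(x),$$
where $P_y$ is convolution with the Poisson kernel of the half-plane.

Let $W(x)$ be the mean of $V$ on the circle of center $x$ and radius $1/v$. Let $QV(x)$ be the mean over $\theta$ of $P_{|\sin\theta|/v}V(x+v^{-1}\cos\theta)$. Then
$$V\le W\le1+QV .$$
The operator $Q$ is convolution with an even probability measure. Since $P_y\omega\le(1+y)\omega$ and $\omega(x+s)\le e^{|s|}\omega(x)$, we have $Q\omega\le(1+5/v)\omega$. Hence
$$\int(QV-V)\,\mathrm d\omega\le\epsilon:=5v^{-3}\int L'^2\mathrm d\omega .$$
The negative part of $QV-V$ is at most $\mathbf 1_{\mathcal E}$. So the set $\mathcal I=\{QV>V+2\}$ satisfies
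$$2\,\omega(\mathcal I)\le\omega(\mathcal E)+\epsilon .\tag{9}$$

Let $x\notin\mathcal I$ and $A=\max(1,|G(x)|)$. Then $W(x)\le3+\log A$. The Poisson kernel of a disc is at most $2$ on the concentric disc with one third of the radius. Therefore
$$|G(z)|\le e^6A^2\qquad\text{for }|z-x|\le1/(3v).$$

We claim that every $x\in(\mathcal S\cup\mathcal E)\smallsetminus\mathcal I$ is the center of an interval of length at most $1$ on which the mean of $\Delta(L)^2$ exceeds an absolute constant.

- Let $x\in\mathcal E$. Cauchy's estimate gives $|G'|\le6e^6vA^2$ within $1/(6v)$ of $x$. Thus $vA/2\le|L'|\le3vA/2$ within $1/(12e^6vA)$ of $x$. On that interval, $L$ sweeps a range of length at least $1/(12e^6)$, at a speed that varies by a factor of at most $3$. The claim follows.
- Let $x\in\mathcal S\smallsetminus\mathcal E$. Then $|L'|\le e^6v$ within $1/(3v)$ of $x$. Next to the crossing, $\Delta(L)\ge1/4$ on a subinterval of length $1/(4e^6v)$. The claim follows again.

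The weight $\omega$ varies by a bounded factor on intervals of bounded length. Vitali's covering lemma therefore gives
$$\omega\big((\mathcal S\cup\mathcal E)\smallsetminus\mathcal I\big)\le C\int\Delta(L)^2\mathrm d\omega .$$
Add $\omega(\mathcal I)$, use (9), and absorb $\omega(\mathcal E)/2$ in the left-hand side. ∎

Two consequences will be used. If $1/v\le\ell\le1$, the points within $\ell$ of a crossing have $\omega$-measure at most $Cv\ell\,\omega(\mathcal S)$; to see this, take a maximal $1/(2v)$-separated set of crossings. Also, a crossing in $[-R,R]$ forces $\omega(\mathcal S)\ge c_R/v$.

### Proof of Proposition 3

**Choice of scales.** Let $t\ge16$ be a power of two, to be fixed below as an absolute constant. Since the reserve is zero, there are finite sets $J$ for which the sum in (1) tends to $0$. They can be taken to contain longer and longer initial segments. This is automatic if all $a_j>0$. Otherwise $a_j$ vanishes eventually, and initial segments themselves will do.

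Remove from $J$ every maximal run of consecutive indices, other than the first, whose length is at most $\log_2t$. As $a_{j+1}\le2a_j$, the new terms from such a run total at most $2t$ times the old term just before the run. The other terms do not increase, so the sum still tends to $0$.

Write the remaining runs as $[p_k,q_k)$, $k=1,\dots,n$, with $p_1=0$ and $p_{n+1}=\infty$. Put
$$u_k=2^{p_k},\qquad v_k=2^{q_k},\qquad w_k=\prod_{i\le k}\frac{v_i}{u_i},\qquad s_k=\sum_{q_k\le j<p_{k+1}}a_j .$$
Then $w_1=v_1$, $w_k\le v_k$, and $v_k\ge tu_k$ for $k\ge2$. Along our sequence of sets,
$$v_1\to\infty,\qquad\sum_kw_ks_k\to0 .\tag{10}$$
Moreover,
$$a_j\le2^{\,j-p_{k+1}+1}s_k\qquad\text{for }j\ge p_{k+1}.\tag{11}$$

**Proof of 1.** Let $Z$ be integer-valued with non-centered covariance $\rho$. Its spectral representation lets us apply bounded Fourier multipliers to it.

For $k\ge2$, let $A_k$ be the moving average over a centered interval of length $\ell_k=1/(tu_k)$. Define $Z_n=Z$ and $Z_{k-1}=A_kZ_k$. Split $Z_k=L_k+B_k$ into its parts with frequencies $|\xi|\le v_k$ and $|\xi|>v_k$.

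For $k<n$, the multiplier defining $Z_k$ is bounded in modulus by $\min(1,2tu_{k+1}/|\xi|)$. By (11),
$$\mathbb EB_k(x)^2\le Cts_k .$$
This also holds for $k=n$.

The $m$-th derivative of $L_k$ at $0$ has second moment at most $v_k^{2m}\rho(0)$. Its Taylor series therefore gives a version of $L_k$ that is almost surely entire and of exponential type at most $v_k$. Put
$$e_k=\mathbb E\int\Delta(L_k)^2\mathrm d\omega,\qquad\vartheta(v)=v^{-2}\int_{|\xi|\le v}\xi^2\mu(\mathrm d\xi).$$
By dominated convergence, $\vartheta(v)\to0$ as $v\to\infty$. For the set $\mathcal S_k$ associated with $L_k$, Lemma 3 gives
$$\mathbb E\,\omega(\mathcal S_k)\le C\big(e_k+\vartheta(v_k)/v_k\big).\tag{12}$$

If the averaging interval at $x$ contains no crossing of $L_k$, the nearest integer to $L_k$ is constant on it. In that case, $\Delta(A_kL_k)^2\le A_k(\Delta(L_k)^2)$ at $x$. The remaining points have $\omega$-measure at most $Cv_k\ell_k\,\omega(\mathcal S_k)$. Since $v_k\ell_k\ge1$,
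$$\mathbb E\int\Delta(A_kL_k)^2\mathrm d\omega\le C_1\frac{v_k}{tu_k}\Big(e_k+\frac{\vartheta(v_k)}{v_k}\Big),$$
with an absolute constant $C_1$. Fix $t\ge6C_1$.

We have $L_{k-1}=A_kL_k+A_kB_k-B_{k-1}$, and $\Delta$ is $1$-Lipschitz. Using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and multiplying by $w_{k-1}$, we get
$$w_{k-1}e_{k-1}\le\tfrac12w_ke_k+\tfrac12\vartheta(v_k)+C(w_ks_k+w_{k-1}s_{k-1}).$$
Since $Z$ is integer-valued, $e_n\le Cs_n$. Iterating and using (10),
$$v_1e_1\le\sup_{v\ge v_1}\vartheta(v)+C\sum_kw_ks_k\longrightarrow0 .$$

By (12) and Markov's inequality, the probability that $L_1$ has a crossing in a fixed interval $[-R,R]$ is at most $C_R(v_1e_1+\vartheta(v_1))$, which tends to $0$. The multiplier defining $L_1$ is bounded by $1$ and tends pointwise to $1$, because $\sum_{k\ge2}\ell_k\le1/v_1$. Thus $L_1(x)\to Z(x)$ in $L^2$ for each $x$.

Fix $x$ and $y$. With probability tending to $1$, $Z(x)$ and $Z(y)$ are the nearest integers to $L_1(x)$ and $L_1(y)$, and there is no crossing between $x$ and $y$. Hence $Z(x)=Z(y)$ almost surely, and $\rho$ is constant.

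Under the alternative assumption, let $L_1$ be the part of $Z$ with $|\xi|\le v_1$, along a sequence with $v_1\mu(|\xi|>v_1)\to0$. Then $v_1e_1\to0$ directly, and the last two paragraphs apply.

**Proof of 2.** Let $\nu\le\mu$ be the spectral measure of the nested structure. Put
$$T(r)=\nu(|\xi|>r),\qquad\Gamma(h)=\int(1-e^{-h^2\xi^2})\,\nu(\mathrm d\xi).$$
The function $\Gamma$ is a Gaussian average of dilates of the semivariogram. So $\Gamma(mh)\le m\Gamma(h)$ for positive integers $m$.

From $\frac12\min(1,s)\le1-e^{-s}\le\min(1,s)$, we obtain $T(r)\le2\Gamma(1/r)$ and
$$\Gamma(h)\le\tfrac18\Gamma(4h)+T\big(\tfrac1{4h}\big)\le\tfrac12\Gamma(h)+T\big(\tfrac1{4h}\big).$$
Consequently, whenever $v/u$ is a positive integer,
$$T(u)\le2\Gamma(1/u)\le8\frac vu\,\Gamma\Big(\frac1{4v}\Big)\le16\frac vu\,T(v).\tag{13}$$
By (11), (13) and $t\ge16$,
$$T(v_{k-1})\le Cs_{k-1}+T(tu_k)\le Cs_{k-1}+\frac{v_k}{u_k}T(v_k),$$
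while $T(v_n)\le s_n$. Hence $v_1T(v_1)\le C\sum_kw_ks_k\to0$. Applying (13) once more gives $T(2^{-l})=0$ for every $l\ge0$. So $\nu$ is concentrated at the origin, and the nested structure is constant. ∎

### Proof of Theorem 2

Propositions 1 and 2 give $5\Rightarrow2$, and $2\Rightarrow1$ is trivial. Proposition 1 also gives $5\Rightarrow3$, since the covariogram of the random set has spectral density $(2\pi)^{-d}\mathbb E|\widehat F|^2$.

For $3\Rightarrow4$, the semivariogram is proportional to the mean volume of the symmetric difference of $A$ and $A+h$. It therefore satisfies the triangle inequality. The covariogram is non-constant because it is positive at the origin and vanishes at infinity.

It remains to show that 1 and 4 both fail when $\kappa(f)=0$. Put $a_j=2^{jd}f(2^j)$ and restrict $\rho$ to a line with unit direction $e$. We claim that
$$a_{j+1}\le2a_j,\qquad\mu(2^j<|\xi\cdot e|\le2^{j+1})\le Ca_j .$$
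For $d=1$, this is immediate from monotonicity. For $d\ge2$, Definition 6 gives $a_{l+1}\le2^{d-\beta}a_l$ with $d-\beta<1$. The set in question meets the shell $2^l<|\xi|\le2^{l+1}$, $l\ge j$, in a volume at most $C2^j2^{l(d-1)}$. Its mass is thus at most $C\sum_{l\ge j}2^{j-l}a_l\le Ca_j$.

Proposition 3 now applies on every line through the origin. It shows that every nested structure satisfying the triangle inequality is constant, so 4 fails. It also shows that 1 would make $\rho$ constant, which is impossible for a nonzero covariance with a spectral density. ∎

### Proof of Theorem 3

The first assertion combines Propositions 1 and 2. For the second, restrict $\rho$ to a line on which it is not constant. The spectral measure of the restriction has tails at most $\mu(|\xi|>r)$, so the last assertion of Proposition 3 applies. ∎
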